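# A uniformly fast generator for log-concave and T-concave random variables with a given characteristic function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every log-concave distribution, on the integers or on the real line, may be generated exactly from its mean, its variance and point evaluations of its characteristic function, in an expected time bounded by an absolute constant. A uniform bound also holds for $T_c$-concave distributions with $c>-1$, given a rough location and scale. No integral is computed, the mode is not needed, the characteristic function need not be integrable and the tails may be heavy. The result fails for unimodal densities and for bivariate $T_c$-concave densities, where every exact universal generator needs infinitely many evaluations on average. For unimodal integer-valued distributions with known mode and scale $\sigma$, the optimal cost lies between the orders $\log\sigma$ and $\log^6\sigma$.

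**1. Introduction.** A generator is universal when one algorithm serves a large family of distributions, and uniformly fast when its expected time is bounded over that family. The standard examples rest on a shape constraint. Devroye (1984b, 1987) treats log-concave distributions, while Hörmann (1995) and Leydold (2001) treat the wider T-concave family. See also Hörmann *et al.* (2004), Chewi *et al.* (2022) and Devroye (2026). All these methods evaluate the density or the probability function.

For many distributions, notably those of sums, only the characteristic function $\phi$ is tractable. Devroye (1981) obtains a dominating curve from $\int|\phi|$ and $\int|\phi''|$. Barabesi and Pratelli (2012) give the counterpart for square-integrable integer-valued random variables, and leave heavy tails for future work. Both algorithms take the inversion integral as exactly computable. Devroye (1986b) avoids this by a series method, under regularity conditions on $\phi$, and constant-time methods for sums are given by Devroye (1986b, 1988). Pólya characteristic functions admit a direct construction (Devroye, 1984a). None of these methods is uniformly fast over the log-concave family. For instance, the uniform and exponential densities have non-integrable characteristic functions.

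The aim of this paper is to join these two lines of work. We construct an exact generator which sees the distribution through finitely many values of $\phi$, and which is uniformly fast over the log-concave and T-concave families (Results 4 and 5). To our knowledge, it is the first such generator. We also show that neither the concavity nor the restriction to one dimension can simply be dropped (Result 7).

The difficulty is the following. If the density jumps, a grid of $m$ frequencies locates the jump within about $1/m$. A rejection test then remains undecided with probability about $1/m$, and the expected cost diverges. We reduce this probability to $m^{-1-\delta}$, for some $\delta>0$, by two devices. Where the density is regular, we use a squeeze of second order. Near its edges and in its tails, we use very coarse frequency grids, with prime periods, and remove the resulting aliasing by taking a median. Successive squeezing is Devroye's series method (Devroye, 1986a), and inversion by Poisson summation is classical (Abate and Whitt, 1992). Medians over prime periods come from deterministic sparse Fourier algorithms (Iwen, 2010). Here T-concavity takes the place of sparsity.

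The paper is organized as follows. Section 2 presents the algorithm and its analysis. Section 3 applies it to log-concave and T-concave distributions and to sums. Section 4 deals with unimodal distributions and lower bounds, and Section 5 concludes.

**2. The proposed method.** Let $X$ be a random variable (r.v.) with characteristic function (c.f.) $\phi_X$. Either $X$ is integer-valued with probability function $p_X$, or it is absolutely continuous with density $p_X$. One unit of time is charged for an arithmetic operation or comparison on real numbers, an elementary function (including the integer part), a uniform variate or a value of $\phi_X$.

A location $\mu$ and a scale $\sigma>0$ are given. In the integer case we require $\mu\in\mathbb Z$ and $\sigma\ge1$, and we set $\varepsilon=1/\sigma$ and $G=\varepsilon\mathbb Z$. In the continuous case we set $\varepsilon=0$ and $G=\mathbb R$. Let $\bar y$ be the point of $G$ nearest to $y$, and let $\nu$ be the image of Lebesgue measure under $y\mapsto\bar y$. An interval of length $l$ has $\nu$-measure at most $l+\varepsilon$. The function
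$$f(y)=\sigma p_X(\mu+\sigma\bar y)$$
is a density on $\mathbb R$, with c.f. $\hat f(t)=e^{-it\mu/\sigma}\phi_X(t/\sigma)\operatorname{sinc}(\varepsilon t/2)$, where $\operatorname{sinc}u=(\sin u)/u$. If $V$ has density $f$, then $\mu+\sigma\bar V$ is distributed as $X$. In this section we assume that, for known $K\ge1$ and $\gamma\in(0,1]$,
$$f(y)\le h(y):=K(1+|y|)^{-1-\gamma},\tag{1}$$
$$W:=1/f\ \text{ is convex on }G,\text{ with values in }(0,\infty].\tag{2}$$

The letter $C$ denotes constants depending only on $K$ and $\gamma$. The integer $m$ is a budget, and every statement is made for $m\ge m_0(K,\gamma)$. We write
$$L=\log m,\qquad\theta=\gamma/30,\qquad A=5+4/\gamma,\qquad b=m^{2/\gamma}.$$

We begin with three elementary inequalities. By (2), each set $\{f>s\}$ is an interval. Let $\operatorname{osc}J=\sup_Jf-\inf_Jf$. For an interval $J$, this is the measure of the levels $s$ such that $J$ meets both $\{f>s\}$ and its complement, in which case $J$ contains an endpoint of $\{f>s\}$. Hence, for disjoint intervals $J_k$ and for $F\subset G$,
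$$\sum_k\operatorname{osc}J_k\le2\sup_{\cup J_k}f,\tag{3}$$
$$\int_F\operatorname{osc}[x-u,x+u]\,\nu(\mathrm dx)\le2(2u+\varepsilon)\sup\{f(y):\operatorname{dist}(y,F)\le u\}.\tag{4}$$
Next, let $W$ be bounded on $J=(y-d,y+d)$ and let $\rho+\varepsilon\le d/4$. For $u,v\in[y-\rho,y+\rho]$,
$$|W(u)-W(v)|\le\frac{4(2\rho+\varepsilon)}{d}\Big(\sup_JW-\inf_JW\Big).\tag{5}$$
Indeed, $\bar u$ and $\bar v$ are within $d/4$ of $y$, the set $J\cap G$ has points at distance at least $d/2$ on each side of $y$, and the slopes of $W$ are monotone.

Let $Z$ be a standard Normal r.v., and let $\xi$ be distributed as $Z/L$ given $|Z|\le L$. The algorithm works with
$$a_r(x)=\mathrm E[f(x+r\xi)],$$
a symmetric average of $f$ over $[x-r,x+r]$. The first result computes it at a cost which does not grow as the window shrinks.

**Result 1.** Let $|x|\le4b$ and $\max(m^{-2},\varepsilon/8)\le r\le b$. In time at most $m^{1+\theta}$ one can compute a number $\tilde a_r(x)$ such that
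$$|\tilde a_r(x)-a_r(x)|\le m^{-1+\theta}\big(1+(mr-|x|)_+\big)^{-1-\gamma}.$$

**Proof.** Put $f_s(x)=\mathrm E[f(x+sZ/L)]$ and $\Delta_s=f_s-f_{2s}$. We have $|a_r-f_r|\le2Ke^{-L^2/2}$ and $f_s\le L/s$. By telescoping, $a_r(x)$ therefore differs by at most $2m^{-A}$ from the sum of $\Delta_s(x)$ over the values $s=r,2r,4r,\dots$ below $m^{A+1}$. There are at most $CL$ such values. We estimate each term separately.

For $n\ge s$ and $t_l=2\pi l/n$, Poisson summation gives
$$\sum_{k\in\mathbb Z}\Delta_s(x+kn)=\frac1n\sum_{l\in\mathbb Z}\hat f(t_l)e^{-it_lx}\big(e^{-s^2t_l^2/(2L^2)}-e^{-2s^2t_l^2/L^2}\big).$$
Let $P_n$ be the right-hand side restricted to $|t_l|\le L^2/s$. It has at most $CnL^2/s$ terms, and the omitted part is at most $Cs^{-1}e^{-L^2/2}$. Moreover,
$$|\Delta_s(y)|\le\operatorname{osc}[y-2s,y+2s]+\mathrm E\big[(f(y+sZ/L)+f(y+2sZ/L))I(|Z|>L)\big].$$
By unimodality, $\sum_kf(z+kn)\le2K+1/n$ for every $z$. It follows that
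$$|P_n-\Delta_s(x)|\le\sum_{k\ne0}\operatorname{osc}[x+kn-2s,\,x+kn+2s]+m^{-A}.\tag{6}$$

Set $d=ms$. We estimate $\Delta_s(x)$ by the median of $P_{qd}$ as $q$ ranges over the first $2\lceil L^3\rceil+1$ primes, and let $\tilde a_r(x)$ be the sum of these medians. The primes are at most $L^4$, so the total time is at most $CmL^{10}\le m^{1+\theta}$.

Let $\Sigma$ be the set of endpoints of the nonempty intervals $\{f>2^{-j}\}$, for the integers $j$ with $2^{-j}>m^{-A}/2$. By (1), it has at most $CL$ points, all of modulus at most $2Km^A$. Call $q$ *bad* if one of the intervals
$$J_k=(x+kqd-d,\ x+kqd+d),\qquad k\ne0,$$
contains a point $z\in\Sigma$. In that case the nonzero integer $kq$ is within distance less than one of $(z-x)/d$. At most $CL$ integers have this property for some $z\in\Sigma$. Each has modulus at most $m^C$, and hence at most $CL$ prime divisors. Thus at most $CL^2$ primes are bad, which is fewer than half of those used.

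Suppose that $q$ is not bad. On each $J_k$, either $f\le m^{-A}$ or $2^{-j}<f\le2^{1-j}$ for some $j$. In the second case we use (5), the identity $|f(u)-f(v)|=f(u)f(v)|W(u)-W(v)|$ and $\varepsilon\le8s$, obtaining
$$\operatorname{osc}[x+kqd-2s,\,x+kqd+2s]\le\frac{16(4s+\varepsilon)}{d}\operatorname{osc}J_k\le\frac{192}{m}\operatorname{osc}J_k .$$
The intervals $J_k$ are disjoint and lie at distance at least $d\ge mr$ from $x$. Applying (3) separately to the two kinds of intervals, and then (1) and (6), we get
$$|P_{qd}-\Delta_s(x)|\le\frac Cm\big(1+(mr-|x|)_+\big)^{-1-\gamma}+3m^{-A}.$$
This holds for most of the primes, and hence for the median. Finally, we sum over $s$ and note that $m^{-1}(1+mb)^{-2}\ge m^{1-A}$. $\square$

The next result converts averages into bounds on the value of $f$ at a point. Put
$$R_0=m^{1/10},\qquad D=m^{-1/10},\qquad\lambda=m^{-1/5},\qquad\delta=Lm^{-6/5}.$$

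**Result 2.** Let $x\in G$, and let $a_*\le a^*$ be the two numbers $a_r(x\pm r)$. Then $a_*\le f(x)$. Moreover:

(i) if $|x|>R_0$ and $r\le|x|/4$, then $f(x)\le a^*$;

(ii) if $\varepsilon<8r\le m^{-1/2}$, then $f(x)\le a^*+Lr(a^*)^2$;

(iii) if $r=4R_0/m$, $\varepsilon<8r$ and $f\ge\lambda$ on $[x-D,x+D]$, then
$$a_r(x)-\delta\le f(x)\le2a_r(x)-a_{4r}(x)+\delta .$$

**Proof.** By unimodality, $f\le f(x)$ on at least one side of $x$, so $a_*\le f(x)$. By (1), a fixed interval $[-b_0,b_0]$ has mass at least $1/2$, while the points within $1/(8K)$ of $x$ have mass at most $1/4$. Hence there is a point $z$ with
$$|z|\le b_0,\qquad|z-x|\ge1/(8K),\qquad f(z)\ge1/(8b_0).$$

In case (i), we have $f(x)\le h(x)\le f(z)$, so $f\ge f(x)$ between $z$ and $x$. This range contains one of the two windows.

In case (ii), we may assume $f(x)>0$. Convexity between $x$ and $\bar z$ gives $W\le W(x)+Cr$ on the window facing $z$. Thus $1/a^*\le W(x)+Cr$. Since $Cra^*\le1/2$, it follows that $f(x)\le a^*+2Cr(a^*)^2$.

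In case (iii), inequality (5) gives $|W(y)-W(x)|\le Cr/(D\lambda)\le Cm^{-3/5}$ for $|y-x|\le4r$. The function $g=2f(x)-f(x)^2W$ is concave on $G\cap[x-D,x+D]$, with $g(x)=f(x)$, and
$$0\le f(y)-g(y)=f(y)f(x)^2\big(W(y)-W(x)\big)^2\le\delta\qquad(|y-x|\le4r).$$
For $k\in G$ with $|k|\le D$, put $\Gamma(k)=g(x)-\frac12(g(x+k)+g(x-k))$. This function is even and convex, and it vanishes at zero. Outside a null set of values of $y$, we have $|\overline{4y}|\ge2|\bar y|$. Hence $\Gamma(\overline{4r\xi})\ge2\Gamma(\overline{r\xi})\ge0$ almost surely. Taking expectations,
$$\mathrm E[g(x+r\xi)]\le f(x)\le2\mathrm E[g(x+r\xi)]-\mathrm E[g(x+4r\xi)],$$
and (iii) follows from $g\le f\le g+\delta$. $\square$

We now define a computable interval $B_m(x)$ containing $f(x)$, for $x\in G$. If $|x|>b$, take $B_m(x)=\mathbb R$. Otherwise, let $R$ be the smallest of $R_0,2R_0,4R_0,\dots$ such that $|x|\le R$, and set
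$$r=4R/m,\qquad e=m^{-1+\theta}R^{-1-\gamma}.$$
By Result 1, averages of radius at least $r$, centred in $[-2R,2R]$, are computed with error at most $e$. We let $B_m(x)$ be the intersection of those of the following intervals which apply.

*The coarse squeeze.* If $8r\le\varepsilon$, then $f(x)=a_{\varepsilon/8}(x)$, and we use the interval with centre $\tilde a_{\varepsilon/8}(x)$ and radius $e$. Otherwise we use $[\ell,u]$, where
$$\ell=\min\tilde a_r(x\pm r)-e,\qquad u=\max\tilde a_r(x\pm r)+e,$$
and $u$ is replaced by $u+Lru^2$ when $|x|\le R_0$.

*The fine squeeze.* If $|x|\le R_0$, we repeat this construction with $m^{-2}$ in place of $r$ and $m^{-1+\theta}$ in place of $e$.

*The concave squeeze.* If $|x|\le R_0$, $8r>\varepsilon$ and $\min\tilde a_r(x\pm(D+r))\ge\lambda+e$, we use
$$\big[\tilde a_r(x)-e-\delta,\ \ 2\tilde a_r(x)-\tilde a_{4r}(x)+3e+\delta\big].$$

The last test implies that $f\ge\lambda$ at a point on each side of $(x-D,x+D)$, and hence on $[x-D,x+D]$. By Results 1 and 2, $B_m(x)$ contains $f(x)$ and is computed in time at most $Cm^{1+\theta}$. Let $w_m(x)$ be its length.

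**Result 3.** We have
$$\int_{|x|\le b}w_m(x)\,\nu(\mathrm dx)\le Cm^{-1-2\theta}.$$

**Proof.** The coarse squeeze has length $2e$ if $8r\le\varepsilon$. Otherwise its length is at most $\operatorname{osc}[x-2r,x+2r]+4e$, plus $Lru^2$ when $|x|\le R_0$.

Consider a shell $R/2<|x|\le R$, with $R\ge2R_0$. By (1) and (4), it contributes at most
$$CrR^{-1-\gamma}+CeR\le Cm^{-1+\theta}R^{-\gamma}.$$
The sum over the shells is at most $Cm^{-1+\theta}R_0^{-\gamma}=Cm^{-1-2\theta}$.

Now let $|x|\le R_0$, so that $r=4m^{-9/10}$. Here the terms proportional to $e$ contribute at most $CeR_0=Cm^{-1-2\theta}$. We may thus assume $\varepsilon<8r$. Let $\alpha\le\beta$ be the endpoints of $\{f>2\lambda\}$, which is nonempty. We split the range into three parts.

The points within $2D$ of $\alpha$ or $\beta$ have measure at most $CD$. By the fine squeeze and (4), they contribute at most
$$Cm^{-2}+CD\,(m^{-1+\theta}+Lm^{-2})\le Cm^{-11/10+\theta}.$$

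At the other points outside $[\alpha,\beta]$, we have $f\le2\lambda$ on $[x-2r,x+2r]$, and $u\le3\lambda$. By the coarse squeeze and (4), their further contribution is at most
$$Cr\lambda+CLr\lambda^2R_0\le Cm^{-11/10}.$$

The remaining points form an interval $F$ of $G$, on which the concave squeeze applies. Its length is at most $a_r(x)-a_{4r}(x)+6e+2\delta$, and $\delta R_0=Lm^{-11/10}$. Let $x_1\le x_2$ be the endpoints of $\{y:\bar y\in F\}$. For $k\in G\cap[0,8r]$,
$$\int_F\big(f(x+k)+f(x-k)-2f(x)\big)\nu(\mathrm dx)=\int_0^k\big(f(x_2+v)-f(x_2-k+v)+f(x_1-k+v)-f(x_1+v)\big)\mathrm dv .$$
Since $f>2\lambda$ within $D$ of $x_1$ and $x_2$, inequality (5) bounds the last integrand in modulus by $Cr/(D\lambda)$. Averaging over $k=|\overline{r\xi}|$ and over $k=|\overline{4r\xi}|$ gives
$$\Big|\int_F(a_r-a_{4r})\,\mathrm d\nu\Big|\le\frac{Cr^2}{D\lambda}\le Cm^{-3/2}.$$
As $3\theta\le1/10$, all these contributions are at most $Cm^{-1-2\theta}$. $\square$

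The generator is the following.

```
repeat
     generate U_1, U_2 uniformly on [0,1] and a random sign S
     set V := S (U_1^(−1/γ) − 1), Y := U_2 h(V), m := m_0
     set x := the point of G nearest to V
     repeat
          set [ℓ,u] := B_m(x), m := 2m
     until Y < ℓ or Y > u
until Y < ℓ
return μ + σx
```

**Result 4.** Under (1) and (2), the algorithm returns an exact copy of $X$. Its expected time is bounded by a constant depending only on $K$ and $\gamma$.

**Proof.** The point $(V,Y)$ is uniform on the region under $h$, which has area $2K/\gamma$. We have $P(|\bar V|>b)\le m^{-2}$. Together with Result 3, this shows that the test with budget $m$ is undecided with probability at most $Cm^{-1-2\theta}$. Hence the inner loop stops almost surely, and its expected time is at most
$$Cm_0^{1+\theta}+C\sum_{m=m_0,2m_0,\dots}(2m)^{1+\theta}m^{-1-2\theta}\le C.$$
When it stops, it has correctly decided whether $Y<f(\bar V)=f(V)$. The outer loop is therefore a rejection method for $f$, with $2K/\gamma$ iterations on average. Wald's identity completes the proof. $\square$

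Exact values of $\phi_X$ are not required. At budget $m$, errors of size $m^{-A-3}$ change the real part of each $P_n$ by at most $m^{-A}$, which leaves Result 1 intact. The output is thus still exact if $\phi_X$ can only be computed to any requested accuracy. The expected time stays bounded if that computation is polynomial in the number of digits, uniformly over the family.

**3. Application to log-concave and T-concave distributions.** For $-1<c<0$, the r.v. $X$ is $T_c$-concave if $p_X^c$ is convex, with $0^c=\infty$. A log-concave r.v. is $T_c$-concave for every such $c$. Tails of order $|x|^{1/c}$ are allowed, so that even the mean may fail to exist. Let $M=\sup p_X$, which is finite because convexity would otherwise force a non-integrable pole. Let $x_0$ be any point with $p_X(x_0)\ge M/2$.

**Result 5.** (a) Let $X$ be $T_c$-concave. Suppose that $\kappa\le\sigma M\le1/\kappa$ and $|\mu-x_0|\le\sigma/\kappa$ for a known $\kappa>0$. Then $X$ can be generated exactly in an expected time bounded in terms of $c$ and $\kappa$ only.

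(b) A log-concave r.v. with known mean and variance can be generated exactly in an expected time bounded by an absolute constant.

(c) Let $X$ be integer-valued and $T_c$-concave, and let $N\ge2$ satisfy $P(|X|\le N)\ge1/2$. Then values $\mu,\sigma$ as in (a), with $\kappa$ depending only on $c$, can be found from $N$ and $\phi_X$ in a set-up time $O(\log N)$.

**Proof.** Here constants depend only on $c$, and in (a) also on $\kappa$. Choose $x_1$ with $5/M\le x_1-x_0\le6/M$, taking an integer in the integer case. By unimodality, $p_X(x_1)\le M/4$, since the total mass is one. For $x\ge x_1$, convexity gives
$$p_X(x)^c\ge\tfrac16M(x-x_0)\,M^c\,(4^{-c}-2^{-c}).$$
The same argument applies on the left, so that for all $x$
$$p_X(x)\le CM(1+M|x-x_0|)^{1/c}.\tag{7}$$

Under the assumptions of (a), inequality (7) yields (1) with $\gamma=\min(1,-1-1/c)$. Also, $W=(f^c)^{-1/c}$ is convex on $G$. Thus Result 4 applies.

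For (b), let $v$ be the standard deviation. Take $\mu=\mathrm{Round}(\mathrm E[X])$ and $\sigma=1+v$ in the integer case, and $\mu=\mathrm E[X]$ and $\sigma=v$ otherwise. Inequality (7) with $c=-1/4$ gives $\mathrm E[(X-x_0)^2]\le C/M^2$. Chebyshev's inequality gives $4\sigma M\ge3/4$. Hence (a) applies with an absolute $\kappa$.

For (c), let $x_0$ be a mode. Some integer $z$ with $|z|\le N$ has $p_X(z)\ge1/(6N)$. Thus $M\ge1/(6N)$ and, by unimodality, $|x_0|\le7N$. Summation by parts and (7) give, for $0<t\le\pi$,
$$|\phi_X(t)|\le\pi M/t,\qquad|\phi_X(t)-e^{itx_0}|\le C(t/M)^{\gamma/2}.$$
The first $t^*$ among $\pi,\pi/2,\pi/4,\dots$ with $|\phi_X(t^*)|\ge1/2$ is therefore within constant factors of $M$. We set $\sigma=\pi/t^*$.

For a suitable constant $C_1$ and $t\le t^*/C_1$, the argument of $\phi_X(t)$ equals $tx_0$ modulo $2\pi$, up to an error $\pi/6$. For $t\le1/(7N)$, the principal branch is the right one. Once $tx_0$ is known within $\pi/6$, the branch at $2t$ is determined. After $O(\log N)$ doublings we reach $t^*/C_1$ and know $x_0$ within $C\sigma$. Rounding this estimate gives $\mu$. $\square$

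Log-concavity is preserved by convolution, both on $\mathbb R$ and on $\mathbb Z$ (Ibragimov, 1956; Keilson and Gerber, 1971). Moreover, $\phi_X^n$ is obtained from $\phi_X$ in constant time. By part (b), *the sum of $n$ independent copies of a log-concave r.v. can be generated exactly in an expected time bounded independently of both $n$ and the distribution.*

**4. Application to unimodal distributions.** Without (2), the median argument is no longer available. If the mode is known, however, the aliasing error can itself be measured from the c.f. A moment of any positive order then suffices.

**Result 6.** Let $\gamma\in(0,1]$ and $\sigma\ge2$ be given. Every integer-valued r.v. which is unimodal about $0$ and satisfies $\mathrm E[|X|^\gamma]\le\sigma^\gamma$ can be generated exactly from its c.f. in expected time at most $C\log^6\sigma$, where $C$ depends only on $\gamma$.

**Proof.** We work on $G=\mathbb Z$, with $f(y)=p_X(\bar y)$, and put $\tau(R)=\min(1,(\sigma/R)^\gamma)$. Unimodality and Markov's inequality give
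$$f(y)\le h(y):=C\tau(1+|y|)/(1+|y|),\qquad\int h\le C\log\sigma .$$
We run the same algorithm with this envelope, which is sampled by inversion, and with new intervals $B_m(x)$. Let $m$ be a power of two, $L=\log(m\sigma)$ and $b=\sigma m^{2/\gamma}$. Errors of size $O((m\sigma)^{-A})$ will be called negligible. The telescoping and inequality (6) used only boundedness and unimodality. They remain valid, with negligible remainders, when $s$ runs up to $(m\sigma)^{A+1}$.

For $|x|\le b$, let $R\ge1$ be the smallest power of two with $|x|\le R$, and put $r=\max(R/m,1/8)$. If $r=1/8$, then $f(x)=a_r(x)$. Otherwise $2r<|x|$, so $f(x)$ lies between the two numbers $a_r(x\pm r)$. We estimate these averages with the single period $n=16ms$ at each level $s$. By (6), up to negligible terms the error at level $s$ is at most
$$E_s(x)=\sum_{k\ne0}\operatorname{osc}[x+kn-3s,\,x+kn+3s].$$

As in Khinchine's representation, $\eta(\mathrm dy)=-y\,\mathrm df(y)$ is a probability measure. Integration by parts gives $\eta(|y|\ge R)\le C\tau(R)$. The intervals in $E_s(x)$ lie in $\{|y|\ge n/2\}$. Hence $E_s(x)\le\min(2h(n/2),H_s(x))$, by (3) and by $|\mathrm df|\le(2/n)\eta$ on that set, where
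$$H_s(x)=\frac{200}{n}\sum_{k\in\mathbb Z}\int e^{-(y-x-kn)^2/(2s^2)}\,\eta(\mathrm dy).$$

This bound is computable. The measure $\operatorname{sinc}(\omega y)\,\eta(\mathrm dy)$ has Fourier transform
$$\frac{(t+\omega)\hat f(t+\omega)-(t-\omega)\hat f(t-\omega)}{2\omega}.$$
It differs from $\eta$ by at most $\omega+C\tau(\omega^{-1/2})$ in total variation, which is negligible for $\omega=(m\sigma)^{-C}$ with $C$ large. Poisson summation with $O(mL)$ terms then gives $H_s(x)$ up to a negligible error. We take for $B_m(x)$ the interval spanned by the estimated averages, widened on each side by $\sum_s\min(2h(n/2),H_s(x))+(m\sigma)^{1-A}$, using the computed values of $H_s$. It contains $f(x)$ and costs at most $CmL^3$.

Fix $R$ and $s$, and sum over the integers $x$ having this value of $R$. The points $x+kn$ are distinct integers and $s\ge1/8$, so
$$\sum_xH_s(x)\le Cs/n\le C/m .$$
There is also a better bound for large $m$. If $s\ge Rm^{-\gamma/2}$, then
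$$\sum_xh(n/2)\le CR\,\tau(n)/n\le C\sigma^\gamma m^{-1-\gamma/2}.$$
If $s<Rm^{-\gamma/2}$, then $R>m^{\gamma/2}/8$ and all the points $x+kn$ have modulus above $R/2$. Splitting $\eta$ at $|y|=R/4$ gives
$$\sum_xH_s(x)\le\frac Cm\big(\tau(R)+e^{-m^\gamma/64}\big).$$
Finally, the oscillation of $f$ on $[x-2r,x+2r]$ enters only when $R>m/8$, and by (4) it contributes at most $C\tau(R)/m$.

There are $O(L^2)$ pairs $(R,s)$, and the area under $h$ beyond $b$ is $O(m^{-2})$. The undecided area at budget $m$ is therefore at most
$$CL^2m^{-1}\min\big(1,\sigma^\gamma m^{-\gamma^2/2}\big)+Cm^{-2}.$$
As in Result 4, the total expected time is at most
$$C\log^4\sigma+C\sum_{m=m_0,2m_0,\dots}L^5\min\big(1,\sigma^\gamma m^{-\gamma^2/2}\big)\le C\log^6\sigma .\qquad\square$$

Thus, for unimodal laws with known mode, both the square-integrability and the exact integrals required by Barabesi and Pratelli (2012) can be dispensed with. This covers the unimodal Poisson-Tweedie laws, including the heavy-tailed Discrete Stable laws, once a mode and a moment bound are supplied.

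The last result shows that some growth with $\sigma$ is unavoidable, and that Result 5 is special to one dimension. It applies to all randomized adaptive algorithms which access the target through values of its c.f.

**Result 7.** In each of the following families, every exact generator has the stated expected number of evaluations on some member. In (a) and (b), condition (1) is imposed with $\mu=0$, $\gamma=1$ and a sufficiently large absolute constant $K$.

(a) For integer-valued laws which are unimodal about $0$ and satisfy (1) and $\mathrm E[|X|]\le\sigma$, it is at least $c_0\log\sigma$ for large $\sigma$, where $c_0>0$ is absolute.

(b) For densities which are unimodal about $0$ and satisfy (1) with $\sigma=1$, it is infinite.

(c) For $T_c$-concave densities on $\mathbb R^2$, with $-1<c<0$, it is infinite, even if a common integrable envelope is given.

**Proof.** Let $p_0,p_1,\dots$ belong to the family, and suppose that their c.f.'s satisfy $\phi_k=\phi_0$ outside disjoint sets $\Omega_k$. Run the generator on $p_0$ and on $p_k$ with the same uniform variates. The outputs coincide unless the first run evaluates the c.f. in $\Omega_k$. The probability of this event is thus at least the total variation distance between $p_0$ and $p_k$. Hence the expected number of evaluations under $p_0$ is at least
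$$\frac12\sum_k\sup_t|\phi_k(t)-\phi_0(t)|.\tag{8}$$

For (b), let $w_0(y)=(1+|y|)^{-4}$ and $\psi(y)=\operatorname{sinc}^6(y/8)$. The transform $\hat\psi$ is supported in $[-3/4,3/4]$, with $\hat\psi(0)>0$, and $|\psi|+|\psi'|\le C(1+|y|)^{-6}$. For $k\ge1$, put
$$w_k(y)=w_0(y)+\zeta k^{-1}\psi(y)\cos(2ky).$$
For a small absolute constant $\zeta>0$, we have $|w_k-w_0|\le w_0/4$, and $w_k'$ has the sign of $w_0'$ away from zero. The transform of $w_k-w_0$ is supported in $\Omega_k=\pm2k+[-3/4,3/4]$ and equals $\zeta\hat\psi(0)/(2k)$ at $t=2k$. The sets $\Omega_k$ are disjoint and exclude zero. Thus the functions $p_k=3w_k/2$ are densities in the family, and (8) diverges.

For (a), take $p_k(x)=w_k(x/\sigma)/\sum_{j\in\mathbb Z}w_0(j/\sigma)$ for $0\le k\le\sigma$. By Poisson summation, $\phi_k-\phi_0$ is supported in $\sigma^{-1}\Omega_k+2\pi\mathbb Z$. These sets are disjoint and exclude zero, because $2k+3/4<\pi\sigma$. At $t=2k/\sigma$, the difference is at least a constant times $1/k$. Under $p_0$ we have $\mathrm E[|X|]/\sigma\to1/2$, so all the $p_k$ belong to the family for large $\sigma$. Now apply (8).

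For (c), let $w_0(y)=(1+|y|^2)^{1/c}$, which is integrable on $\mathbb R^2$. Let $\psi$ be a real Schwartz function whose transform is supported in the disc of radius $3/4$, with $\hat\psi(0)=1$. For $k\in\{1,2,\dots\}^2$, put
$$w_k=w_0(1+\zeta u_k),\qquad u_k(y)=\frac{\psi(y)\cos(2k\cdot y)}{|k|^2w_0(y)}.$$
Uniformly in $k$, the function $u_k$ and its first two derivatives are $O((1+|y|)^{-2})$. Hence the Hessian of $w_k^c=(1+|y|^2)(1+\zeta u_k)^c$ is twice the identity plus $O(\zeta)$. For small $\zeta$, all the $w_k$ are therefore $T_c$-concave, bounded by $2w_0$, and of equal mass. The transforms of the perturbations are supported in disjoint discs centred at $\pm2k$. After normalization, (8) is at least a positive multiple of $\sum_k|k|^{-2}=\infty$. $\square$

In each case the c.f.'s agree near the origin. In particular, the bounds in (a) and (b) persist when the mean and the variance are supplied.

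**5. Conclusions and future directions.** For log-concave and T-concave distributions on the line or on the integers, the characteristic function is as good as the density for exact generation, up to a constant factor in expected time. Unimodality alone costs at least a logarithmic factor on the integers, and an infinite one on the line. The constants in our proofs are very large, since $m_0$ absorbs powers of $\log m$. The results thus settle the order of complexity, and we make no claim of practical speed.

Finding a practical version of the algorithm is a natural next step. It also remains to close the gap between Results 6 and 7(a), and to remove the knowledge of the mode from Result 6. Finally, the perturbations in Result 7(c) have polynomial tails, so that the bivariate log-concave case is left open.
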